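# Robust Matrix Completion with Diverse Sampling Rates: The Sharp Threshold for Perfect Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study perfect recovery of an $n\times n$ low-rank matrix from partial and corrupted entries. The guarantee that Yu et al. (2018) give for task clustering needs order $n\log^2 n$ uniformly sampled entries, joint incoherence, and a rank-sparsity condition. We let an adversary add arbitrary entries to a random sample. Each observation is then corrupted with probability at most $\tau<1/2$, by an arbitrary value. For fixed rank and bounded coherence, the threshold for recovery is

$$\frac{n\log n}{\omega\,\bigl(1-2\sqrt{\tau(1-\tau)}\bigr)}$$

random entries, where $\omega n$ is the smallest support of a nonzero vector in the row or column space. A polynomial-time algorithm attains this threshold, including its constant, and no estimator does better in a neighborhood of any target matrix. The usual convex program can need order $n^{3/2}$ random entries in the same setting.

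## 1 Introduction

Robust matrix completion reconstructs a low-rank matrix from a subset of its entries, some of which are wrong (Candès et al., 2011; Chandrasekaran et al., 2011; Li, 2013). Yu et al. (2018) use it to infer a similarity matrix over learning tasks from a few transfer experiments. Their main theorem states that minimizing a nuclear norm plus an $\ell_1$ norm recovers the matrix from $C\max(\mu_0,\mu_1)^4\,n\log^2 n$ correct entries, subject to a rank-sparsity condition. Here $\mu_0$ and $\mu_1$ measure coherence and joint incoherence.

That theorem assumes uniformly random locations. In task clustering, however, a pair is retained only if its transfer scores are decisive, so some pairs are much more likely to be observed than others. Extra observations cannot hurt nuclear norm minimization when all entries are correct. With errors they can: we show that one oversampled task defeats the convex program for every penalty parameter.

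We therefore assume only a **lower bound $p$ on the sampling rate**. Let the target have rank $k$ and coherence $\mu$, and put $I_\tau=1-2\sqrt{\tau(1-\tau)}$. Our algorithm recovers it with probability $1-\delta$ whenever

$$np\ \ge\ \max\Bigl\{(1+\varepsilon)\frac{\log(n/\delta)}{I_\tau\,\omega},\ \ C(k,\tau,\varepsilon)\,\mu^4\Bigr\}.\tag{1}$$

We assume nothing about joint incoherence, rank-sparsity incoherence, the condition number, or the error values. The leading constant is optimal even under uniform sampling.

The key step is a **partial exactness** property of the convex program. When the program is restricted to an expander inside the sample, its solution has the correct rank and is exact outside a few rows and columns. We then locate a large correct submatrix whose position does not depend on the errors. This lets us reuse the whole sample to recover the remaining rows and columns.

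To our knowledge, this is the first threshold for corrupted low-rank completion that is sharp at every target of fixed rank and bounded coherence, and that holds with unknown, arbitrarily unequal sampling rates.

## 2 Problem Definition

**Target Matrix.** Let $X^*=U\Sigma V^\top\in\mathbb R^{n\times n}$ have rank $k\ge1$. It has *coherence* at most $\mu$ if every row of $U$ and $V$ has squared norm at most $\mu k/n$. We write $\nu=\mu k$.

The **spread** $\omega=\omega(X^*)$ is the least fraction of nonzero coordinates of a nonzero vector in the row space or the column space. A unit vector in either space has squared coordinates at most $\nu/n$, so $1/\nu\le\omega\le1$.

**Observations.** Fix $\tau\in[0,1/2)$. The data are generated in four stages.

1. A hidden set $\Omega_0$ contains each entry independently with probability $p$.
2. An adversary who knows $X^*$ and $\Omega_0$ chooses any $\Omega\supseteq\Omega_0$.
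3. Given $(\Omega_0,\Omega)$, each $(i,j)\in\Omega$ joins a hidden set $\Delta$ independently, with some probability $\tau_{ij}\le\tau$.
4. We receive $\Omega$ and $(Y_{ij})_{(i,j)\in\Omega}$. Outside $\Delta$, $Y_{ij}=X^*_{ij}$. On $\Delta$, the adversary chooses the values after seeing everything.

This includes independent sampling with unknown probabilities $p_{ij}\ge p$, which may depend on $X^*$.

**Notation.** The $n$ rows and $n$ columns are the $2n$ *vertices* of a bipartite graph. For a set $G$ of entries, $N_G(v)$ is the neighborhood of $v$. For a matrix $M$, $M_{vu}$ is the entry joining the vertices $v$ and $u$. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_*$ for the nuclear norm.

For vectors $(f_u)_{u\in E}$ in $\mathbb R^k$, define

$$\operatorname{supp}_E(\theta)=\{u\in E: f_u\cdot\theta\ne0\},\qquad \operatorname{dist}_f(E)=\min_{\theta\ne0}|\operatorname{supp}_E(\theta)|.$$

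## 3 Methodology

The algorithm is given $k,\mu,\tau,p,\varepsilon,\delta$. It does not need $\omega$. It uses the parameters

$$d=np,\qquad \gamma=1-2\tau,\qquad a=\varepsilon/20,\qquad \lambda=30\nu/\gamma,\qquad \beta=c/\nu^2,$$

$$t=4\beta d,\qquad \omega_0=\max\Bigl\{\frac1\nu,\ \frac{(1+\varepsilon)\log(n/\delta)}{I_\tau d}\Bigr\},\qquad r=(1-2a)\omega_0d.$$

The small constant $c=c(k,\tau,\varepsilon)$ is fixed in Appendix C.

> **Algorithm 1: Robust completion with unknown sampling rates**
>
> 1. **Expander Extraction:** select $G\subseteq\Omega$ as in Section 3.1.
> 2. **Convex Completion:** solve (3), and factor a minimizer as $\hat X_{ij}=f_i\cdot f_j$, with one vector $f_v\in\mathbb R^k$ per vertex.
> 3. **Local Correction:** for $\lceil\log n\rceil$ rounds, refit every vertex $v$ on $N_G(v)$, simultaneously.
> 4. **Core Selection:** set $K=\operatorname{Core}(f)$.
> 5. **Extension:** while some vertex is outside $K$, choose $v\notin K$ maximizing $\operatorname{dist}_f(N_\Omega(v)\cap K)$, with ties broken in a fixed order. Refit $v$ on $N_\Omega(v)\cap K$ and add it to $K$.
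>
> **Output:** the matrix $(f_i\cdot f_j)$.

### 3.1 Convex Completion on an Expander

Using $\Omega$ alone, find a matrix $\bar W$ supported on $\Omega$ such that

$$0\le\bar W_{ij}\le 1/d,\qquad \text{all row and column sums are at most }5,\qquad \|\bar W-J/n\|\le\beta/2.\tag{2}$$

Put each entry in $G$ independently with probability $d\bar W_{ij}$. Then solve

$$\min_X\ \|X\|_*+\frac\lambda d\sum_{(i,j)\in G}|X_{ij}-Y_{ij}|.\tag{3}$$

This is the program used by Yu et al., applied to $G$. The algorithm reports failure if (2) is infeasible or the minimizer does not have rank $k$.

### 3.2 From a Correct Block to the Whole Matrix

**Refitting.** To refit $v$ on a set $E$ of its neighbors, replace $f_v$ by a vector $g$ that satisfies as many of the equations $g\cdot f_u=Y_{vu}$, $u\in E$, as possible.

**Core.** $\operatorname{Core}(f)$ is the largest vertex set $K$ such that every $v\in K$ satisfies

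$$|N_G(v)\setminus K|\le t,\qquad \operatorname{dist}_f(N_G(v)\cap K)\ge r-t.\tag{4}$$

Sets with this property are closed under unions. The largest one is found by repeatedly deleting a vertex that violates (4).

**Remark: Computation.** A refit or a value of $\operatorname{dist}$ is found by enumerating subsystems of at most $k$ equations. The algorithm thus uses two semidefinite programs and $n^{O(k)}$ further operations. Polynomial time here refers to fixed $k$, exact real arithmetic, and exact solution of the convex programs.

**Remark: Sample Efficiency.** Theorem 1 in Appendix A proves recovery under (1). Theorem 2 gives the matching lower bound. Theorem 3 shows that convex completion alone cannot replace Algorithm 1.

## 4 Analysis

**Effect of the spread.** If every $k$ rows of $U$ are linearly independent, and likewise for $V$, then $\omega=1-(k-1)/n$. The threshold is then $(1+o(1))\,n\log n/I_\tau$ entries, for every fixed rank and coherence. For the similarity matrix of a partition, $\omega$ is the fraction of tasks in the smallest cluster. Our lower bound concerns low-rank matrices, so it does not cover methods that also exploit a known binary structure.

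**Comparison with the earlier guarantee.** Yu et al. observe $m_1$ uniformly random entries, of which $m_2$ random ones are corrupted. Suppose $m_2\le\tau m_1$, and fix $k$ and $\mu$. For large $n$, Theorem 1 gives their success probability $1-n^{-3}$ once

$$m_1\ge(4+\varepsilon)\,\frac{n\log n}{I_\tau\,\omega}.$$

To see this, take $p$ slightly below $m_1/n^2$, a corruption rate slightly above $\tau$, and $\delta=n^{-3}/2$. Extend $\Omega_0$ uniformly to $m_1$ entries, and alter only a uniform $m_2$-subset of $\Delta$. This reproduces their model except with probability exponentially small in $m_1$.

**Effect of rank and coherence.** We claim sharpness only for fixed $k$ and bounded $\mu$. The term $C(k,\tau,\varepsilon)\mu^4$ is not optimized. For uniform sampling at large rank or coherence, the bound of Li (2013) can be smaller.

## 5 Related Work

**Matrix Completion.** Without errors, Candès and Tao (2010) proved a lower bound of order $\mu kn\log n$. Hariri (2026) and Yan et al. (2026) showed that nuclear norm minimization attains this order, improving on Ding and Chen (2020). Yan et al. also study identifiability through a support-based notion of coherence.

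With errors, Li (2013) obtains $O(\mu kn\log^2n)$ uniform samples under joint incoherence, fixed error signs and a small constant error rate. Related guarantees appear in Chen et al. (2013, 2021). Klopp et al. (2017) allow an unknown sampling distribution and bound the estimation error rather than proving exact recovery.

**Semi-Random Sampling.** Stages 1 and 2 of our model, and the idea of spectral reweighting in (2), come from Cheng and Ge (2018). Their goal, like that of Kelner et al. (2024), is a fast algorithm for data without gross errors. Stages 3 and 4 follow the Massart-type noise studied for regression by Diakonikolas et al. (2021).

**Sharp Thresholds and Local Correction.** The constant $I_\tau$ is known from the binary censored block model, which has a rank-one sign matrix as its target (Abbe et al., 2014; Hajek et al., 2016). Following a rough estimate by local correction is standard in community detection (Abbe and Sandon, 2015). Our cores are in the spirit of Alon and Kahale (1997), and Step 3 is a form of expander decoding (Sipser and Spielman, 1996). Lemma 1 combines the sparse certificates of Nagamochi and Ibaraki (1992) with the sampling argument of Clarkson (1987).

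## 6 Conclusion

For fixed rank and bounded coherence, the sample size needed for perfect recovery is determined by the spread and the corruption rate. Adversarially added observations do not change even the leading constant, although they break the standard convex program. Future work includes growing rank and stability under dense noise.

## Appendix A: Recovery Guarantee and Its Optimality

**Theorem 1.** *For every $k\ge1$, $\tau\in[0,1/2)$ and $\varepsilon\in(0,1]$, there is a constant $C(k,\tau,\varepsilon)$ with the following property. Let $X^*$ have rank $k$, coherence at most $\mu$ and spread $\omega$, and let $\delta\in(0,1)$. If (1) holds, then against every adversary of Section 2, Algorithm 1 outputs $X^*$ with probability at least $1-\delta$.*

**Theorem 2.** *Fix $k,\mu,\tau$ and $\varepsilon\in(0,1)$. Let $X^*$ be any matrix of rank $k$, coherence at most $\mu$ and spread $\omega$, and suppose*

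$$np\le(1-\varepsilon)\frac{\log n}{I_\tau\,\omega}.$$

*Every neighborhood of $X^*$ contains a finite set of matrices of rank $k$ and spread $\omega$ with the following property. For a target drawn uniformly from this set, with $\Omega=\Omega_0$ and suitable corruptions, every estimator succeeds with probability at most $\exp(-n^{\varepsilon-o(1)})$.*

**Theorem 3.** *Fix $\tau\in(0,1/2)$, let $n$ be large, and let $p\le\frac1{100}\sqrt{\tau/n}$. Consider any rule that computes weights $w_{ij}\ge0$ from $\Omega$. There are a similarity matrix $X^*$ with two clusters of size at least $n/3$, and sampling probabilities $p_{ij}\in\{p,1\}$ with at most $n$ ones, for which the following holds. If each observed entry is flipped with probability $\tau$, then with probability at least $1/2$ there is no $\lambda>0$ for which $X^*$ minimizes*

$$\|X\|_*+\lambda\sum_{(i,j)\in\Omega}w_{ij}|X_{ij}-Y_{ij}|.$$

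Appendices B and C prove Theorem 1. Appendix D proves Theorems 2 and 3.

## Appendix B: Proof of the Support and Expansion Lemmas

**Lemma 1.** *Let $(f_u)_{u\in E}$ be a finite family in $\mathbb R^k$.*

*(a) At most $(kj+1)^k$ distinct supports $\operatorname{supp}_E(\theta)$ have size $j$.*

*(b) Suppose $\operatorname{dist}_f(E)\ge m$ for an integer $m\ge1$. There is a family $\mathcal F$ of at most $C_1=C_1(k,a)$ subsets of $E$, each of size $\lceil(1-a)m\rceil$, such that every $\operatorname{supp}_E(\theta)$ with $\theta\ne0$ contains a member of $\mathcal F$.*

*Proof.* Let $B_l$ be a maximal linearly independent subfamily of $E\setminus(B_1\cup\dots\cup B_{l-1})$. Put $E_j=B_1\cup\dots\cup B_j$, so $|E_j|\le kj$. If a support misses $B_l$, it lies in $E_{l-1}$, because $B_l$ spans all the remaining vectors. Hence

$$|\operatorname{supp}_E(\theta)\cap E_j|\ge\min\{j,\ |\operatorname{supp}_E(\theta)|\}.\tag{5}$$

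(a) By (5), a support of size $j$ lies in $E_j$. Its complement in $E_j$ consists of the members lying in the span of some set of at most $k$ members. There are at most $(kj+1)^k$ such sets.

(b) By (5), we may replace $E$ by $E_m$ and assume $|E|\le km$. Draw $s$ members independently and uniformly. Call them, together with the $k$ coordinate vectors, *test vectors*. A *ray* is a unit vector orthogonal to $k-1$ independent test vectors. A vector *splits* a tuple of rays if it has a positive inner product with one of them and a negative inner product with another.

There are at most $C_1=(2(s+k)^{k-1})^k$ tuples of $k$ rays. Each is specified by signs, coordinate vectors and fewer than $k^2$ of the draws, and the other draws are independent of it. So the probability that some tuple is split by more than $(a/k)|E|$ members, but by no test vector, is at most $C_1(1-a/k)^{s-k^2}$. This is below one for large $s=s(k,a)$. Fix an outcome with no such tuple.

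Given $\theta\ne0$, consider the cone of all $\theta'$ with $\operatorname{sgn}(g\cdot\theta')\in\{0,\operatorname{sgn}(g\cdot\theta)\}$ for every test vector $g$. It is pointed and polyhedral, so it is generated by rays. By Carathéodory's theorem, $\theta$ is a strictly positive combination of $k$ rays in this cone, with repetitions allowed. No test vector splits this tuple, so at most $am$ members do.

A member that does not split the tuple lies in $\operatorname{supp}_E(\theta)$ exactly when its inner product with some ray of the tuple is nonzero. These members form a subset of the support that has size at least $(1-a)m$ and depends only on the tuple. Trim each such set to the required size. ∎

**Lemma 2.** *Put $\rho=1-(1-a)I_\tau\in(0,1)$. There are $\kappa,C_2>0$, depending only on $k,\tau,a$, with the following property. Let $(f_u)_{u\in E}$ be fixed, and let $\xi_u\in\{\pm1\}$ be independent with $\Pr(\xi_u=-1)\le\tau$. With probability at least $1-C_2\,\rho^{\operatorname{dist}_f(E)}$,*

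$$\sum_{u\in\operatorname{supp}_E(\theta)}\xi_u>\kappa\,|\operatorname{supp}_E(\theta)|\qquad\text{for all }\theta\ne0.$$

*Proof.* We have $\inf_{s>0}\bigl((1-\tau)e^{-s}+\tau e^s\bigr)=1-I_\tau<\rho$. Choose $s,\kappa>0$ such that

$$\rho_1:=e^{\kappa s}\bigl((1-\tau)e^{-s}+\tau e^s\bigr)<\rho.$$

By Chernoff's bound, a given support of size $j$ fails with probability at most $\rho_1^j$. Lemma 1(a) gives the claim with $C_2=\sum_{j\ge0}(kj+1)^k(\rho_1/\rho)^j$. ∎

For a nonnegative $n\times n$ matrix $W$, put

$$A=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad \Pi=\frac1n\begin{pmatrix}0&J\\J&0\end{pmatrix},\qquad A(v,S)=\sum_{u\in S}A_{vu}.$$

**Lemma 3.** *Suppose $\|W-J/n\|\le\beta\le1$, and let $S$ be a set of at most $\beta n$ vertices.*

*(a) The rows of $A$ indexed by $S$ form a matrix of norm at most $2\sqrt\beta$. Also $\sum_{v\in S}A(v,S)\le2\beta|S|$.*

*(b) At most $|S|/9$ vertices have $A(v,S)>4\beta$.*

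*(c) If $|S|\le\beta n/2$, there is a vector $h$ with entries in $\{0\}\cup[1,\infty)$ whose support $\bar S$ contains $S$, has size at most $\beta n$, and for which*

$$(Ah)_v\le4\beta\max\{h_v,1\}\quad\text{for every }v.$$

*In particular, $A(v,\bar S)\le4\beta$ for $v\notin\bar S$.*

*Proof.* We have $\|A-\Pi\|\le\beta$. The rows of $\Pi$ indexed by $S$ have norm at most $\sqrt\beta$ as a matrix, and $\Pi\mathbf 1_S\le\beta$ entrywise. This gives (a). A vertex in (b) has $((A-\Pi)\mathbf 1_S)_v>3\beta$, while $\|(A-\Pi)\mathbf 1_S\|^2\le\beta^2|S|$. This gives (b).

For (c), let $\phi(x)=x$ for $x>1$ and $\phi(x)=0$ otherwise. Define the entrywise nondecreasing sequence

$$h^0=\mathbf 1_S,\qquad h^{l+1}=\max\bigl\{\mathbf 1_S,\ \phi\bigl(Ah^l/(4\beta)\bigr)\bigr\}.$$

Suppose $\|h^l\|^2\le\beta n$. Its nonzero entries are at least one, so $\Pi h^l\le\beta$. Wherever $Ah^l>4\beta$, we therefore have $Ah^l\le\frac43(A-\Pi)h^l$. It follows that $\|h^{l+1}\|^2\le|S|+\|h^l\|^2/9\le\beta n$. The sequence thus converges to some $h$ with $\|h\|^2\le\beta n$. Pass to the limit in $Ah^l\le4\beta\max\{h^{l+1},1\}$. ∎

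## Appendix C: Proof of Theorem 1

We first fix notation and constants. Let $W=\mathbf 1_G/d$. Let $\xi_{ij}=-1$ on $\Delta$ and $\xi_{ij}=1$ elsewhere. Put $\Lambda=I_\tau\omega_0d$. By (1),

$$1/\nu\le\omega_0\le\omega,\qquad d\ge\Lambda\ge(1+\varepsilon)\log(n/\delta).$$

We have $\beta\lambda^2=900c/\gamma^2$, $\beta\nu\le c$ and $t\le4c\,\omega_0d$. So we can choose $c=c(k,\tau,\varepsilon)$ small enough that

$$\lambda\sqrt\beta\le\tfrac1{100},\qquad 8C_1\beta\nu\le a^2,\qquad \kappa(r-2t)\ge6t,\qquad \rho^{-t}\le e^{a\Lambda}.\tag{6}$$

The constant $C\ge k$ in (1) is chosen afterwards. In particular $\omega_0n\ge n/\nu\ge1$.

Every factorization $X^*_{ij}=f^*_i\cdot f^*_j$ through $\mathbb R^k$ gives the same collection of supports on each side. We write $\operatorname{dist}_*$ for the common value of $\operatorname{dist}_{f^*}$. Apply Lemma 1(b) to all rows, and to all columns, with $m=\lceil\omega_0n\rceil$. This gives a family $\mathcal F$ on each side, whose sets have size between $(1-a)\omega_0n$ and $2\omega_0n$.

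The next two propositions are deterministic. They use the following conditions.

- **A1:** the row and column sums of $W$ are at most $10$, and $\|W-J/n\|\le\beta$.
- **A2:** every matrix $H$ satisfies $\ \ell(H):=\sum W_{ij}\xi_{ij}|H_{ij}|\ \ge\ \gamma\sum W_{ij}|H_{ij}|-\beta\|H\|_*$.
- **A3:** if $\operatorname{dist}_*(N_G(v))\ge r-2t$, then $\sum_{u\in N_G(v):\,f^*_u\cdot\theta\ne0}\xi_{vu}>6t$ for all $\theta\ne0$.

**Proposition 1.** *Under A1 and A2, every minimizer of (3) has rank $k$. It agrees with $X^*$ on a block of rank $k$ that omits at most $\beta n$ vertices.*

*Proof.* **Step 1: choosing the block.** Let $z_v$ be the row of $\sqrt n\,U$ or $\sqrt n\,V$ at vertex $v$, so $\|z_v\|^2\le\nu$. Call $v$ *weak* if some unit vector $\theta_v$ satisfies

$$\sum_uA_{vu}\xi_{vu}|z_u\cdot\theta_v|<\frac{\gamma}{2\sqrt\nu}.$$

Suppose there are $s$ weak rows. Set $H_{ij}=\theta_i\cdot z_j$ on those rows and $H_{ij}=0$ elsewhere. Then $|H_{ij}|\le\sqrt\nu$ and $\langle J/n,H\circ H\rangle=s$. The bound $\|M_1M_2^\top\|_*\le\|M_1\|_F\|M_2\|_F$ gives $\|H\|_*\le\sqrt{snk}$ and $\|H\circ H\|_*\le\sqrt{snk\nu}$. By A2 and A1,

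$$\frac{\gamma s}{2\sqrt\nu}\ge\ell(H)\ge\frac\gamma{\sqrt\nu}\langle W,H\circ H\rangle-\beta\sqrt{snk}\ge\frac{\gamma s}{\sqrt\nu}-2\beta\sqrt{snk}.$$

Hence $s\le16\beta^2\nu kn/\gamma^2\le\beta n/4$. The same holds for columns.

Apply Lemma 3(c) to the weak vertices, obtaining $h$ with support $B$. Let $K_0$ be the complement of $B$, with row set $R$ and column set $R'$. The *block* is $R\times R'$.

The eigenvalues of $U_R^\top U_R$ and $V_{R'}^\top V_{R'}$ lie in $[1-\beta\nu,1]\subseteq[\frac12,1]$. So $X^*$ has rank $k$ on the block. Put $U_0=U_R(U_R^\top U_R)^{-1/2}$, define $V_0$ likewise, and let $x_v$ be the rows of $\sqrt n\,U_0$ and $\sqrt n\,V_0$. Then $\|x_v\|^2\le2\nu$.

A vertex $v\in K_0$ is not weak and has $A(v,B)\le4\beta$. Since $4\beta\sqrt\nu\le\gamma/(4\sqrt\nu)$, and the normalizing matrices do not shorten vectors,

$$\sum_{u\in K_0}A_{vu}\xi_{vu}|x_u\cdot\theta|\ge\frac{\gamma}{4\sqrt\nu}\|\theta\|\qquad(v\in K_0,\ \theta\in\mathbb R^k).\tag{7}$$

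**Step 2: growth of the loss on the block.** All matrices in this step are indexed by $R\times R'$. Let $T$ be the space of matrices $U_0M_1^\top+M_2V_0^\top$, with orthogonal projection $P_T$. Define

$$Q[v]=\sum_{u\in K_0}Q_{vu}x_u,\qquad \|Q\|_\diamond=\max\Bigl\{\|Q\|,\ \nu^{-1/2}\max_v\|Q[v]\|\Bigr\},$$

and let $\|\cdot\|_\sharp$ be the dual norm of $\|\cdot\|_\diamond$. Note that $(P_TQ)[v]=Q[v]$ and $\sum_v\|Q[v]\|^2\le2nk\|Q\|^2$. We claim that every $H$ satisfies

$$\lambda\,\ell(H)\ge4\|P_TH\|_\sharp-\tfrac1{10}\|P_{T^\perp}H\|_*.\tag{8}$$

Fix $H$. Let $\mathcal Z$ be the set of matrices with entries in $[-1,1]$ that equal $-\operatorname{sgn}H$ on $\Delta$. Then

$$\max_{Z\in\mathcal Z}\langle W\circ Z,H'\rangle\ge\ell(H')\quad\text{for all }H',\quad\text{with equality for }H'=H.\tag{9}$$

Choose $Q$ with $\|Q\|_\diamond\le1$ and $\langle Q,P_TH\rangle=\|P_TH\|_\sharp$, and put $\bar Q=(6/\lambda)P_TQ$. We will approximate $\bar Q$ by $W\circ Z$ for some $Z\in\mathcal Z$.

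*A global approximation.* We have

$$n(P_TQ)_{ij}=Q[i]\cdot x_j+x_i\cdot Q[j]-x_i^\top(U_0^\top QV_0)x_j.$$

Each term is an inner product of a vector depending on $i$ with one depending on $j$. The three products of norms are at most $\sqrt2\nu$, $\sqrt2\nu$ and $2\nu$, with sum below $5\nu$. Hence $|n\bar Q_{ij}|\le\gamma$. Schur's inequality $\|M\circ(b_i\cdot b'_j)\|\le\|M\|\max_i\|b_i\|\max_j\|b'_j\|$, applied to $M=W-J/n$, gives $\|W\circ n\bar Q-\bar Q\|\le\beta$.

By A2, it follows that $\ell(H')\ge\langle\bar Q,H'\rangle-2\beta\|H'\|_*$ for every $H'$. By (9) and separation of convex sets, some $Z^0\in\mathcal Z$ satisfies

$$\|D^0\|\le2\beta,\qquad\text{where }D^0=W\circ Z^0-\bar Q.$$

*Local repairs.* At most $8\beta^2\lambda^2n\le\beta n/2$ vertices have $\|D^0[v]\|>\sqrt\nu/\lambda$. Enlarge this set by Lemma 3(c), intersect it with $K_0$, and call the result $S$.

By Lemma 3(a), we can repeatedly remove from $S$ a vertex of weight at most $2\beta$ to those remaining. Order $K_0$ by listing $K_0\setminus S$ first, and then $S$ in order of removal. Every vertex now has weight at most $4\beta$ to the later vertices of $S$.

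For each $v\in S$ we have $\|\bar Q[v]\|\le6\sqrt\nu/\lambda\le\gamma/(4\sqrt\nu)$. By (7) and separation in $\mathbb R^k$, some $Z^v\in\mathcal Z$ satisfies $(W\circ Z^v)[v]=\bar Q[v]$.

Define $Z$ entry by entry. If the later endpoint $v$ of an entry lies in $S$, copy that entry from $Z^v$. Otherwise copy it from $Z^0$. Then $Z\in\mathcal Z$, because $\mathcal Z$ is a product set. Put $D=W\circ Z-\bar Q$.

Along the row or column of a vertex $v$, the matrix $Z$ differs from $Z^v$ (if $v\in S$) or from $Z^0$ (if $v\notin S$) on weight at most $4\beta$. Therefore

$$\|D[v]\|\le\sqrt\nu/\lambda+8\beta\sqrt{2\nu}\le2\sqrt\nu/\lambda.$$

Moreover, $W\circ(Z-Z^0)$ is bounded entrywise in absolute value by $2W$, and is supported on the rows and columns in $S$. Lemma 3(a) gives $\|D\|\le2\beta+8\sqrt\beta\le1/(10\lambda)$. So $\|D\|_\diamond\le2/\lambda$, and (8) follows from

$$\ell(H)\ge\langle W\circ Z,H\rangle=\frac6\lambda\|P_TH\|_\sharp+\langle D,P_TH\rangle+\langle D,P_{T^\perp}H\rangle.$$

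**Step 3: a constrained minimizer.** Let $\Psi$ be the objective in (3). Let $\tilde X$ minimize $\Psi$ among the $n\times n$ matrices that equal $X^*$ on the block, and let $\tilde U\tilde\Sigma\tilde V^\top$ be its compact SVD. Write $M_{\rm in}$ and $M_{\rm out}$ for the parts of a matrix inside and outside the block.

By optimality there is $Q\in\partial\|\tilde X\|_*$ such that $-Q_{\rm out}$ is a subgradient at $\tilde X$ of the loss terms outside the block. In particular $|Q_{ij}|\le\lambda W_{ij}$ there. By Lemma 3(a), the rows of $Q$ in $B$ form a matrix of norm at most $\sigma:=2\lambda\sqrt\beta\le0.02$, and so do its columns in $B$. Thus $\|Q_{\rm out}\|\le2\sigma$.

Since $\tilde U=Q\tilde V$ and $\tilde V=Q^\top\tilde U$, the rows of $\tilde U$ in $B$ also form a matrix of norm at most $\sigma$, and likewise for $\tilde V$. Hence $\tilde U_R$ and $\tilde V_{R'}$ have full column rank. So $\tilde X$ has the same rank as its block, namely $k$. Moreover,

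$$\tilde U_R=U_0\Gamma_1,\qquad\tilde V_{R'}=V_0\Gamma_2,$$

where $\Gamma_1$ and $\Gamma_2$ have singular values in $[0.99,1]$.

Let $y_v$ be the rows of $\sqrt n\,\tilde U$ and $\sqrt n\,\tilde V$. Then $y_v=\sum_uQ_{vu}y_u$ for all $v$, and $\|y_v\|\le\sqrt{2\nu}$ on $K_0$. Put $b=\max_{v\in B}\|y_v\|/h_v$, with $b=0$ if $B$ is empty. At a maximizing vertex,

$$bh_v\le\lambda\bigl(10\sqrt{2\nu}+b(Ah)_v\bigr)\le10\lambda\sqrt{2\nu}+4\beta\lambda\,bh_v.$$

Since $h_v\ge1$, this gives $b\le15\lambda\sqrt\nu$. For $v\in K_0$ we obtain

$$\Bigl\|\sum_{u\in K_0}Q_{vu}y_u\Bigr\|\le\|y_v\|+\lambda b(Ah)_v\le\sqrt{2\nu}+60\beta\lambda^2\sqrt\nu\le1.5\sqrt\nu.$$

Inverting $\Gamma_1$ and $\Gamma_2$, and using $\|Q\|\le1$, we conclude that

$$\|Q_{\rm in}\|_\diamond\le2.\tag{10}$$

**Step 4: the constraint is inactive.** For $H\in\mathbb R^{n\times n}$, put

$$H^\perp=(\mathrm{Id}-\tilde U\tilde U^\top)H(\mathrm{Id}-\tilde V\tilde V^\top),\qquad L=P_T(H_{\rm in}).$$

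When $\tilde X$ moves to $\tilde X+H$, the nuclear norm increases by at least $\langle Q,H-H^\perp\rangle+\|H^\perp\|_*$. The loss increases by at least $-\langle Q_{\rm out},H\rangle$ outside the block, and by at least $\lambda\ell(H_{\rm in})$ inside it. Thus

$$\Psi(\tilde X+H)-\Psi(\tilde X)\ge(1-2\sigma)\|H^\perp\|_*+\langle Q_{\rm in},(H-H^\perp)_{\rm in}\rangle+\lambda\ell(H_{\rm in}).\tag{11}$$

The matrix $(H-H^\perp)_{\rm in}$ lies in $T$. It therefore equals $L-P_T(H^\perp_{\rm in})$, and $\|P_{T^\perp}(H_{\rm in})\|_*\le\|H^\perp\|_*$.

Since $\tilde U^\top H^\perp=0$, the contribution of the rows in $R$ cancels that of the rows in $B$. Hence $\|\tilde U_R^\top H^\perp_{\rm in}\|_*\le\sigma\|H^\perp\|_*$, and the same holds on the right. Consequently

$$\|P_T(H^\perp_{\rm in})\|_*\le\|U_0^\top H^\perp_{\rm in}\|_*+\|H^\perp_{\rm in}V_0\|_*\le3\sigma\|H^\perp\|_*.$$

Substituting these bounds, (8), (10) and $\|Q_{\rm in}\|\le1$ into (11) gives

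$$\Psi(\tilde X+H)-\Psi(\tilde X)\ge0.8\,\|H^\perp\|_*+2\|L\|_\sharp.$$

If $\tilde X+H$ minimizes $\Psi$, then $H^\perp=0$ and $L=0$, so $H_{\rm in}=0$. Every minimizer is thus a constrained minimizer, and has rank $k$ by Step 3. ∎

Two factorizations of a rank-$k$ block through $\mathbb R^k$ differ by a change of basis. So Proposition 1 provides a factorization $f^*$ of $X^*$ that agrees, outside at most $\beta n$ vertices, with the vectors $f$ from Step 2 of Algorithm 1. Call $v$ *wrong* when $f_v\ne f^*_v$.

**Proposition 2.** *The set $K^*=\operatorname{Core}(f^*)$ depends only on $X^*$ and $G$. Under A1, it omits at most $\beta n$ vertices. Under A1–A3, Step 4 of Algorithm 1 returns $K^*$, and no vertex of $K^*$ is then wrong.*

*Proof.* The first claim holds because $\operatorname{dist}_*$ does not depend on the factorization.

If $\operatorname{dist}_*(N_G(v))<r$, then some $F\in\mathcal F$ on the opposite side has $A(v,F)<(1-2a)\omega_0$. Hence $|((A-\Pi)\mathbf 1_F)_v|>a\omega_0$. For each $F$, this happens at no more than $\beta^2|F|/(a\omega_0)^2\le2\beta^2\nu n/a^2$ vertices. By (6), there are at most $\beta n/2$ such vertices in total. Enlarge them to a set $\bar S$ by Lemma 3(c). Each vertex outside $\bar S$ has at most $t$ neighbors in $\bar S$, so the complement of $\bar S$ satisfies (4). This proves the second claim.

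Let $K_1$ be the largest set in which every vertex $v$ satisfies

$$|N_G(v)\setminus K_1|\le2t,\qquad\operatorname{dist}_*(N_G(v))\ge r-2t.$$

It contains $K^*$. Suppose $v\in K_1$ has at most $3t$ wrong neighbors, and compare $f^*_v$ with $f^*_v+\theta$ for $\theta\ne0$. The first vector satisfies more equations than the second, by at least

$$\sum_{u\in N_G(v):\,f^*_u\cdot\theta\ne0}\xi_{vu}-2\cdot3t>0.$$

So $v$ is refitted correctly. A vertex of $K_1$ can therefore be wrong after a round only if it had more than $t=4\beta d$ wrong neighbors in $K_1$. By Lemma 3(b), the number of wrong vertices in $K_1$ falls by a factor of at least nine per round. None remains after $\lceil\log n\rceil$ rounds.

Now let $S=\operatorname{Core}(f)\setminus K_1$, so $|S|\le\beta n$. If $S$ is nonempty, Lemma 3(a) gives $v\in S$ with at most $t$ neighbors in $S$. By (4), $v$ has at most $2t$ neighbors outside $K_1$. Deleting its neighbors in $S$ from the second condition of (4) leaves only correct vectors, so $\operatorname{dist}_*(N_G(v))\ge r-2t$. Then $v$ could be added to $K_1$, a contradiction.

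Both cores thus lie in $K_1$, where $f=f^*$. Condition (4) involves only the vectors inside the set, so the two cores coincide. ∎

We now combine the two propositions with the probability estimates.

*Proof of Theorem 1.* We use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) in the following form. Let $M$ be an $n\times n$ matrix with independent centered entries bounded by $1/d$, whose variances sum to at most $10/d$ in each row and column. Then, for an absolute constant $C_0$,

$$\Pr\bigl(\|M\|>C_0/\sqrt d+s\bigr)\le2n\,e^{-s^2d^2/C_0}\qquad(s\ge0).$$

Since $d\ge\max\{1,\log n\}$, integration gives, with $C_0'$ absolute,

$$\bigl(\mathbb E\|M\|^d\bigr)^{1/d}\le C_0'/\sqrt d.\tag{12}$$

Take $C$ in (1) so large that $4eC_0'/\sqrt d\le\beta$. This is possible because $\beta^{-2}=\mu^4k^4/c^2$.

**Condition A1.** Put $W^0=\mathbf 1_{\Omega_0}/d$. By (12) and Markov's inequality, $\|W^0-J/n\|\le\beta/2$ except with probability $e^{-d}$. By Chernoff's bound, its row and column sums are at most $5$ except with probability $2ne^{-d}$. On these events (2) is feasible. The same two bounds, applied to $W-\bar W$ and to the degrees of $G$, give A1. Let $\mathcal E$ be the intersection of all these events. Then $\Pr(\mathcal E^c)\le6ne^{-d}$.

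From now on, condition on $(\Omega_0,\Omega,G)\in\mathcal E$. The signs $\xi_{ij}$ remain independent, with means at least $\gamma$.

**Condition A2.** Put

$$\Xi=\sup_{\|H\|_*\le1}\Bigl|\sum W_{ij}(\xi_{ij}-\mathbb E\xi_{ij})|H_{ij}|\Bigr|.$$

Let $\eta$ be a matrix of independent uniform signs. Symmetrization replaces $\xi_{ij}-\mathbb E\xi_{ij}$ by $\eta_{ij}$ at the cost of a factor $2$ in $L^d$ norm. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) replaces $|H_{ij}|$ by $H_{ij}$ at the cost of another factor $2$. By (12),

$$(\mathbb E\,\Xi^d)^{1/d}\le4\bigl(\mathbb E\|\eta\circ W\|^d\bigr)^{1/d}\le\beta/e.$$

So A2 fails with probability at most $e^{-d}$.

**Condition A3.** By Lemma 2 and (6), A3 fails with probability at most

$$2nC_2\,\rho^{r-2t}\le2nC_2\,e^{-(1-5a)\Lambda}.$$

**Extension.** Consider the ideal run of Step 5, which starts from $K^*$ and uses the true vectors throughout. Its vertices and its sets $N_\Omega(v)\cap K$ depend only on $X^*$, $\Omega$ and $G$. Lemma 2 therefore applies to each of its refits. When the conclusion of that lemma holds, the true vector is the unique best fit, whatever the corrupted values are. If this happens at every step and A1–A3 hold, then by Proposition 2 and induction the actual run equals the ideal run and outputs $X^*$.

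Put $q_v=\operatorname{dist}_*(N_{\Omega_0}(v))$. Consider a step of the ideal run, and let $S$ be the set of vertices outside $K$, so $1\le|S|\le\beta n$. By Lemma 3(a) applied to $W^0$, at least half the vertices of $S$ have at most $t$ neighbors in $S$ along $\Omega_0$. Each of them has $\operatorname{dist}_*(N_\Omega(v)\cap K)\ge q_v-t$. The algorithm selects the largest value $q$ of this distance, so

$$\rho^{q}\le\frac2{|S|}\,\rho^{-t}\sum_v\rho^{q_v}.$$

Summing over the steps, the conditional probability that Lemma 2's conclusion fails at some step is at most

$$2C_2(1+\log n)\,e^{a\Lambda}\sum_v\rho^{q_v}.\tag{13}$$

Now average over $\Omega_0$. We have $q_v\ge\min_{F\in\mathcal F}|N_{\Omega_0}(v)\cap F|$, where $\mathcal F$ is the family on the side opposite $v$. Each of these counts is binomial, so

$$\mathbb E\rho^{q_v}\le\sum_{F\in\mathcal F}\bigl(1-p(1-\rho)\bigr)^{|F|}\le C_1e^{-(1-a)^2\Lambda}.$$

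Add the expectation of (13) to the earlier failure probabilities. Since $d\ge\Lambda\ge\log n$ and $5a=\varepsilon/4$, the total is at most

$$C_3\,n(1+\Lambda)\,e^{-(1-\varepsilon/4)\Lambda},\qquad C_3=C_3(k,\tau,\varepsilon).$$

Finally, $\Lambda\ge I_\tau d/\nu\ge I_\tau C/k$. For large $C$ we thus have $C_3(1+\Lambda)\le e^{\varepsilon\Lambda/4}$. The failure probability is then at most

$$ne^{-(1-\varepsilon/2)\Lambda}\le ne^{-\Lambda/(1+\varepsilon)}\le\delta.\qquad∎$$

## Appendix D: Proofs of the Lower Bounds

*Proof of Theorem 2.* After transposing if needed, the row space of $X^*$ contains a vector $x$ with exactly $m=\omega n$ nonzero coordinates. For $s\in\{\pm1\}^n$, put $X_s=X^*+\zeta sx^\top$.

For small $\zeta>0$, all these matrices lie in the given neighborhood and have the same rank and row space as $X^*$. Deleting any $m-1$ rows of $X^*$ leaves rank $k$, and this property is open. So the column space of $X_s$ has no nonzero vector with fewer than $m$ nonzero coordinates, and $\omega(X_s)=\omega$.

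Draw $s$ uniformly. Corrupt each observation with probability $\tau$ by reporting the entry of $X_{-s}$. The $n$ rows are now independent, identical binary testing problems. If $e_n$ is their Bayes error, the best success probability is $(1-e_n)^n$.

Let $N_+$ and $N_-$ count the clean and corrupted observations of one row on the support of $x$. Then $e_n\ge\frac12\Pr(N_+=N_-)$. Put $y=mp\sqrt{\tau(1-\tau)}$ and $j=\lfloor y\rfloor$. Since $m\ge n/\nu$ and $mp=O(\log n)$,

$$\Pr(N_+=N_-=j)=\frac{m!\,\bigl(p^2\tau(1-\tau)\bigr)^j(1-p)^{m-2j}}{j!^2\,(m-2j)!}\ge(1-o(1))\Bigl(\frac{y^j}{j!}\Bigr)^2e^{-mp},$$

with the convention $0^0=1$. By Stirling's formula, the right side is at least

$$e^{2y-mp-O(\log\log n)}=e^{-I_\tau mp-O(\log\log n)}\ge n^{-1+\varepsilon-o(1)}.$$

Hence $(1-e_n)^n\le\exp(-n^{\varepsilon-o(1)})$. ∎

*Proof of Theorem 3.* Let $S$ contain task $1$, and each other task independently with probability $1/2$. Put $X^*=\mathbf 1_S\mathbf 1_S^\top+\mathbf 1_{S^c}\mathbf 1_{S^c}^\top$. Set $p_{1j}=1$ for $j\notin S$ and $p_{ij}=p$ otherwise. Extend $w$ by zero outside $\Omega$.

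If $X^*$ is a minimizer, some $Q\in\partial\|X^*\|_*$ has $|Q_{1j}|\le\lambda w_{1j}$, with equality at flipped entries. Also $Q\mathbf 1_S=\mathbf 1_S$ and $\|Q\|\le1$. Writing $u_j(\lambda)=\min\{1,\lambda w_{1j}\}$, we obtain

$$\sum_{j\in S}u_j(\lambda)\ge1,\qquad\sum_{j:\,(1,j)\in\Delta}u_j(\lambda)^2\le1.\tag{14}$$

Condition on $\Omega$, and assume $(1,1)\notin\Omega$, which has probability $1-p$. Each $j$ observed in row $1$ lies in $S$ with conditional probability $p/(1+p)\le p$. Let $\lambda_0$ be the least $\lambda$ with $\sum_ju_j(\lambda)^2=100/\tau$. If there is none, take $\lambda_0=\infty$ and define $u_j(\infty)$ as the limit.

At $\lambda_0$, the first sum in (14) has mean at most $p\sqrt{100n/\tau}\le1/10$. By monotonicity, the first inequality fails for all $\lambda\le\lambda_0$ with probability at least $0.9$.

If $\lambda_0$ is finite, the second sum at $\lambda_0$ has mean $100$ and variance at most $100$. So the second inequality fails for all $\lambda\ge\lambda_0$ with probability at least $0.98$.

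Thus no $\lambda$ works, with probability at least $0.88-p$. Both clusters have size at least $n/3$ with probability $1-o(1)$. Averaging over $S$ gives a fixed partition with the required property. ∎
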